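# Exact rate of convergence to the limiting regime in an infinite-server queue with stationary or regenerative input

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the number $Q(t)$ of customers in an initially empty infinite-server queue. Service times are i.i.d., have finite mean and are independent of the input. Let $r(t)$ be the arrival rate times the integrated tail of the service time. For every stationary input of finite intensity, the distance from the law of $Q(t)$ to its limit lies between two positive multiples of $r(t)$.

For unbounded service times we determine when $P_k(t)-P_k=r(t)(P_k-P_{k-1})+o(r(t))$ in $\ell^1$. For a square-integrable stationary input, this holds for all such service laws if and only if the covariances of the arrival counts tend to zero. For a given service law, it holds for all stationary ergodic inputs if and only if $r$ is long-tailed.

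We also treat regenerative inputs with spread-out cycles and a bounded mean arrival rate within a cycle. Under explicit tail conditions we find the leading term for light and for heavy tails.

## 1. Introduction

Customers enter a system with infinitely many servers at the points $t_i$ of a point process $N$ of rate $\lambda\in(0,\infty)$. Points may coincide, and are numbered so that $\dots\le t_0\le0<t_1\le t_2\le\dots$. The service times $\sigma_i$ are i.i.d. and independent of $N$. They have distribution function $B$, tail $\overline B=1-B$ and mean $b\in(0,\infty)$. The system is empty at time $0$, so that
$$Q(t)=\#\{i:\ 0<t_i\le t<t_i+\sigma_i\}.$$
Write $P_k(t)=\Pr(Q(t)=k)$ and $P_k=\lim_{t\to\infty}P_k(t)$. The limit exists for all the inputs below. Put
$$\varphi(t)=\sup_k|P_k(t)-P_k|,\qquad r(t)=\lambda\int_t^\infty\overline B(s)\,ds,\qquad \rho=\lambda b .$$

For Poisson input, $Q(t)$ has the Poisson law with mean $\rho-r(t)$. Golovastova [10] deduced from this that
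$$\varphi(t)\le 2\,\frac{\rho^{[\rho]}}{[\rho]!}\;r(t). \tag{1}$$
For $\overline B$ regularly varying with index $-\alpha<-2$, she also derived a bound of the same order from the busy period and the results of Afanasyeva and Tkachenko [2].

More is known in the Poisson case. Distances between Poisson laws can be computed exactly [1], and Daley [5] found the busy-period tail under a subexponential condition. Veretennikov [15] and Zverkina [16] give polynomial upper bounds for systems with state-dependent intensities, a model that we do not cover. For renewal input, the integral equation for the law of $Q(t)$ goes back to Takács [13], and convergence to stationarity is proved in great generality in [11].

Our aim is the true order and the leading term when the law of $Q(t)$ has no explicit form. We regard $P(t)=(P_k(t))$ and $P=(P_k)$ as elements of $\ell^1$, with norm $\|\cdot\|$ and unit vectors $e_0,e_1,\dots$. All vector remainders are understood in this norm. Let $(\Delta v)_k=v_k-v_{k-1}$, where $v_{-1}=0$. The operator $\Delta$ is injective and has norm $2$. The central relation is
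$$P(t)-P=r(t)\,\Delta P+o(r(t)),\qquad t\to\infty. \tag{2}$$
It gives $\varphi(t)\sim r(t)\max_k|P_k-P_{k-1}|$, as well as the exact asymptotics in total variation.

In Section 3 the input is stationary. Theorem 1 shows that $c\,r(t)\le\varphi(t)\le r(t)$ with no further assumption. The upper bound is the usual coupling bound, and the point is that its order is always exact. For unbounded service times, Theorem 2 describes the inputs for which (2) holds for every $B$. Theorem 3 describes the $B$ for which it holds for every ergodic input. No rate of mixing is required.

In Section 4 the input is regenerative and starts at a regeneration epoch. Its cycles are spread out and have a bounded mean arrival rate. Theorem 4 treats light tails. Theorem 5 gives the leading term under a subexponential-type condition. Theorem 6 shows that in $GI/G/\infty$ this condition is also necessary, provided the sum of the two integrated tails is long-tailed.

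For non-Poisson input, we know of no earlier version of the general lower bound or of these characterizations.

## 2. Results used. Classes of distributions and of input flows

For a function $f$ and a measure $m$ on $[0,\infty)$, put
$$(f*m)(t)=\int_{[0,t]}f(t-u)\,m(du),\qquad \widehat m(s)=\int e^{su}\,m(du).$$
The variation of $m$ is $|m|$, its total mass is $\|m\|$, and $\delta_u$ is the unit mass at $u$.

**Tails.** We use the following classes (see [7]).

1. A distribution $G$ is *light-tailed* if $\widehat G(s)<\infty$ for some $s>0$.
2. A positive nonincreasing function $f$ belongs to $\mathcal L(\gamma)$, $\gamma\ge0$, if $f(t-u)/f(t)\to e^{\gamma u}$ for all $u$. For $\gamma=0$ it is called *long-tailed*.
3. A distribution $G$ with unbounded support is *subexponential* if $\overline{G*G}\sim2\overline G$, or equivalently $\overline G*G\sim\overline G$. This class contains the regularly varying tails and is closed under tail equivalence.

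**Property 1** (Potter's and Karamata's theorems for $f(\ln t)$, [4]). *Let $f\in\mathcal L(\gamma)$ and $\gamma'>\gamma$. Then $f(t-u)\le Ce^{\gamma'u}f(t)$ for $0\le u\le t$. If $\gamma>0$, then $\int_t^\infty f\sim f(t)/\gamma$.*

**Renewal theory.** A distribution $F$ on $(0,\infty)$ is *spread out* if some convolution power has a nonzero absolutely continuous part. Let such an $F$ have mean $\mu<\infty$. Put $U=\sum_{j\ge0}F^{*j}$ and $D(du)=U(du)-\mu^{-1}du$ on $[0,\infty)$.

**Property 2** ([3, Ch. VII, §§1–2]). *If $z$ is bounded, integrable and tends to zero, then $(z*U)(t)\to\mu^{-1}\int_0^\infty z$. If $F$ is light-tailed, then $\widehat{|D|}(s)<\infty$ for some $s>0$.*

**Property 3** ([14, Ch. 3]). *For every $u$, $\|F^{*j}-F^{*j}*\delta_u\|\to0$ as $j\to\infty$.*

**Stationary flows.** Let $\theta_sN(A)=N(A+s)$. We call a stationary flow *asymptotically uncorrelated* if, for all $h>0$ and all bounded measurable $f$,
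$$E\big[N(0,h]\,f(\theta_sN)\big]\to\lambda h\,Ef(N),\qquad s\to\infty. \tag{3}$$
Equivalently, $N(-s,h-s]\to\lambda h$ weakly in $L^1$.

**Property 4.** *Every mixing flow satisfies (3). If $EN(0,1]^2<\infty$, then (3) holds if and only if $\operatorname{Cov}(N(0,h],N(s,s+h])\to0$ for every $h>0$.*

*Proof.* For the first claim, truncate $N(0,h]$. The second is Rényi's Hilbert space argument. The variables $\chi_s=N(-s,h-s]-\lambda h$ are bounded in $L^2$, so (3) says that $\chi_s\to0$ weakly in $L^2$. It suffices to test this on their linear span, that is, to have $E\chi_s\chi_u\to0$ for each $u$. ∎

## 3. Estimates from an exact formula. Stationary input

### 3.1. The general formula

Let $N$ be stationary, and put $Q^*(t)=\#\{i:t_i\le t<t_i+\sigma_i\}$. This process is stationary with mean $\rho$. Since $E(Q^*(t)-Q(t))=r(t)\to0$, its marginal law is $P$.

Let
$$Y_i(s)=\#\{j>i:\ t_j\le t_i+s<t_j+\sigma_j\}$$
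count the successors of customer $i$ who are present at time $t_i+s$. The marked process $(t_i,Y_i(\cdot))$ is stationary. The Palm law of $Y_i(s)$ is
$$q(s)=\frac1{\lambda h}\,E\sum_{0<t_i\le h}e_{Y_i(s)},$$
which does not depend on $h>0$. Campbell's formula [6, Ch. 13] gives, for integrable $g$,
$$E\sum_{t_i\le t}g(t_i)\,e_{Y_i(t-t_i)}=\lambda\int_{-\infty}^tg(u)\,q(t-u)\,du. \tag{4}$$

**Theorem 1.** *For every stationary input of intensity $\lambda\in(0,\infty)$, every $B$ with $0<b<\infty$ and all $t\ge0$,*
$$P(t)-P=\lambda\int_t^\infty\overline B(s)\,\Delta q(s)\,ds, \tag{5}$$
$$c\,r(t)\le\varphi(t)\le\tfrac12\|P(t)-P\|\le r(t). \tag{6}$$
*The constant $c>0$ depends only on $b$ and the law of $N(0,1]$.*

*Proof.* Take the customers with $t_i\le0$ who are counted in $Q^*(t)$, in decreasing order of index. Their values $Y_i(t-t_i)$ are $Q(t),Q(t)+1,\dots,Q^*(t)-1$. Since $\Delta e_k=e_k-e_{k+1}$,
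$$e_{Q(t)}-e_{Q^*(t)}=\sum_{t_i\le0}\mathbf 1(\sigma_i>t-t_i)\,\Delta e_{Y_i(t-t_i)}. \tag{7}$$
The mean number of nonzero terms is $r(t)<\infty$. Given $N$, the variable $\sigma_i$ is independent of $Y_i(\cdot)$. Taking expectations and using (4) gives (5), and hence the upper bounds in (6).

For $0<t_i\le1$ we have $Y_i(s)\le Q^*(s)+N(s,s+1]$, and the right side has mean $\lambda(b+1)$. Therefore
$$\sum_{k\ge K}q_k(s)\le\lambda^{-1}\sup\big\{E[N(0,1];A]:\ \Pr(A)\le\lambda(b+1)/K\big\}.$$
Choose $K$ so that this bound is at most $1/2$. Summing the coordinates $0,\dots,k$ in (5) gives
$$\lambda\int_t^\infty\overline B(s)q_k(s)\,ds\le(k+1)\varphi(t).$$
A further sum over $k<K$ gives $r(t)\le K(K+1)\varphi(t)$. ∎

*Remark.* For Poisson input, $\varphi(t)\ge P_0(t)-P_0\ge e^{-\rho}r(t)$. So the upper constant $1$ in (6) is the best one valid at all loads. This also shows that the factor $\alpha+1$ in the last estimate of [10] should read $\alpha-1$. Indeed, the mean regeneration period there is $e^\rho/\lambda$, so the printed estimate would give $\limsup\varphi/r\le(\alpha-1)/(\alpha+1)$, which fails for small $\rho$.

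In the rest of Section 3, $B$ has unbounded support. Let $\nu_t$ be the probability measure with density $\lambda\overline B(s)/r(t)$ on $(t,\infty)$. The next lemma is a weighted variant of the classical convergence of shifted Palm distributions [6, §13.4].

**Lemma 1.** *Let $Z\ge0$ be a function of $N$ with $EZ=1$. Suppose that, for all $h>0$ and all bounded measurable $f$,*
$$\int E\big[N(0,h]f(\theta_sN)\big]\,\nu_t(ds)\to\lambda h\,E[Zf(N)],\qquad t\to\infty. \tag{8}$$
*Then $P(t)-P=r(t)\,\Delta E[Ze_{Q^*(0)}]+o(r(t))$.*

*Proof.* In the stationary system, let $J_h(s)$ be the event that an arrival or a departure occurs in $(s,s+h]$. Its probability is at most $2\lambda h$. Let $T_h=\sup\{t_j+\sigma_j:t_j\le h\}$. Then $T_h<\infty$ a.s., because $Q^*(h)<\infty$.

If $0<t_i\le h$ and $T_h\le s$, then $Y_i(s)=Q^*(t_i+s)$. Outside $J_h(s)$ this equals $Q^*(s)$. Hence
$$\big|\lambda h\,q_k(s)-E[N(0,h];Q^*(s)=k]\big|\le E[N(0,h];J_h(s)]+E[N(0,h];T_h>s].$$
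The last term tends to zero as $s\to\infty$. Given $N$, the probabilities of $\{Q^*(s)=k\}$ and of $J_h(s)$ have the form $f(\theta_sN)$. Thus (8) yields
$$\limsup_{t\to\infty}\Big|\int q_k\,d\nu_t-E[Z;Q^*(0)=k]\Big|\le E[Z;J_h(0)].$$
Let $h\to0$. Coordinatewise convergence of probability vectors to a probability vector implies convergence in $\ell^1$. Now apply (5). ∎

### 3.2. Arbitrary service times

**Theorem 2.** *Fix a stationary input of intensity $\lambda\in(0,\infty)$. Relation (2) holds for every $B$ with finite mean and unbounded support if and only if the input is asymptotically uncorrelated.*

*Proof.* Condition (3) implies (8) with $Z=1$. This proves sufficiency.

For necessity, take $B(x)=\prod_{j=1}^m(1-e^{-\beta_jx})$ with all $\beta_j>0$. By (5), coordinate $0$ of (2) says that
$$g(t):=\int_t^\infty\overline B(s)\,(q_0(s)-P_0)\,ds=o(r(t)). \tag{9}$$
For this $B$ and fixed $h$ we have $r(t)=O(\overline B(t+h))$. Integration by parts gives
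$$\Big|\int_t^{t+h}(q_0(s)-P_0)\,ds\Big|=\Big|\int_t^{t+h}\frac{dg(s)}{\overline B(s)}\Big|\le\frac{2\sup_{s\ge t}|g(s)|}{\overline B(t+h)}\to0 .$$
If $0<t_i\le h\le s$ and $T_h\le s$, then $Y_i(s-t_i)=Q^*(s)$. So, by (4),
$$E[N(0,h];Q^*(s)=0]=\lambda\int_{s-h}^sq_0(v)\,dv+o(1)\to\lambda hP_0 .$$
This is (3) for the function
$$\Pr(Q^*(0)=0\mid N)=\prod_{j=1}^mf_{\beta_j}(N),\qquad f_\beta(N)=\prod_{t_i\le0}(1-e^{\beta t_i}).$$

The bounded functions satisfying (3) form a vector space that contains the constants. This space is closed under uniformly bounded a.s. convergence, since for every $K$
$$E\big[N(0,h]\,|f-f'|(\theta_sN)\big]\le K\,E|f-f'|(N)+\sup|f-f'|\;E[N(0,h];N(0,h]>K].$$
By the functional monotone class theorem, it contains every bounded function measurable with respect to $\mathcal G=\sigma(f_\beta:\beta>0)$.

Almost surely $t_0<0$ and $\sum_{t_i\le0}e^{t_i}<\infty$; we put $t_0=-\infty$ if $N=0$. For $\beta\ge1$,
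$$e^{\beta t_0}\le1-f_\beta\le e^{(\beta-1)t_0}\sum_{t_i\le0}e^{t_i}.$$
Hence $t_0=\lim_{\beta\to\infty}\beta^{-1}\ln(1-f_\beta)$. Dividing $f_\beta$ by $1-e^{\beta t_0}$ and repeating, we recover $t_{-1},t_{-2},\dots$. Up to null sets, $\mathcal G$ is therefore generated by the restriction of $N$ to $(-\infty,0]$.

For any bounded $f$ and $s\ge h$, the left side of (3) now equals
$$E\big[N(-s,h-s]\,f(N)\big]=E\big[N(-s,h-s]\,E(f(N)\mid\mathcal G)\big].$$
This tends to $\lambda hEf(N)$. ∎

### 3.3. Long-tailed service times

Let $\Lambda=\lim_{T\to\infty}N(0,T]/T$. By the ergodic theorem the limit exists a.s. and in $L^1$. It equals $\lambda$ for an ergodic flow.

**Theorem 3.** *Let $B$ have finite mean and unbounded support.*

*(a) If $r$ is long-tailed, then for every stationary input of intensity $\lambda\in(0,\infty)$,*
$$P(t)-P=r(t)\,\Delta\widetilde P+o(r(t)),\qquad \widetilde P_k=\lambda^{-1}E[\Lambda;Q^*(0)=k].$$

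*(b) Relation (2) holds for every stationary ergodic input of finite positive intensity if and only if $r$ is long-tailed.*

*Proof.* (a) The density of $\nu_t$ is nonincreasing on $(t,\infty)$, so
$$\|\nu_t-\nu_t*\delta_u\|=2\big(1-r(t+u)/r(t)\big).$$
Put $W_s=N(-s,h-s]$. The number $\varepsilon_L=E|L^{-1}\int_0^LW_{s+u}\,du-h\Lambda|$ does not depend on $s$. It tends to zero as $L\to\infty$, by the mean ergodic theorem. Averaging over $u\in[0,L]$ gives
$$E\Big|\int W_s\,\nu_t(ds)-h\Lambda\Big|\le2\lambda h\Big(1-\frac{r(t+L)}{r(t)}\Big)+\varepsilon_L .$$
Let $t\to\infty$ and then $L\to\infty$. We obtain (8) with $Z=\Lambda/\lambda$, and Lemma 1 applies.

(b) Sufficiency follows from (a). For necessity, choose $h>1$ with $c_1:=\overline B(1)-b/h>0$. Let arrivals occur every $h$ time units, with a uniformly distributed phase. This flow is stationary and ergodic, and $P_0\ge1-b/h$.

If $j\ge1$ and $jh\le s\le jh+1$, then customer $i+j$ is present at time $t_i+s$ with probability at least $\overline B(1)$. For such $s$ we have $q_0(s)\le B(1)\le P_0-c_1$. Relation (2) again implies (9), so
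$$c_1\big(r(jh)-r(jh+1)\big)\le\lambda\big(g(jh+1)-g(jh)\big)=o(r(jh)).$$
Since $r$ is convex, $r(jh)-r(jh+2h)\le2h\,(r(jh)-r(jh+1))=o(r(jh))$. By monotonicity, $r$ is long-tailed. ∎

For example, let $\overline B(t)\sim t^{-\alpha}\mathscr L(t)$, with $\mathscr L$ slowly varying and any $\alpha>1$. Then for every stationary ergodic input
$$\varphi(t)\sim\max_k|P_k-P_{k-1}|\;\frac{\lambda\,\mathscr L(t)}{(\alpha-1)\,t^{\alpha-1}}. \tag{10}$$

## 4. Estimates from renewal theory. Regenerative input

We now use regenerations of the input, so no information about the busy period is needed. Suppose there are epochs $0=S_0<S_1<\dots$ such that the cycles are i.i.d. A cycle consists of the length $S_j-S_{j-1}$ and the arrivals in $(S_{j-1},S_j]$, timed from $S_{j-1}$.

Let $\tau=S_1$ have distribution $F$, and put $\xi=N(0,\tau]$. Let $n(A)=EN(A\cap(0,\tau])$ be the mean measure of the first cycle. Throughout this section we assume the following.

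**Condition (R).** *$F$ is spread out with mean $\mu<\infty$, $E\xi=\lambda\mu\in(0,\infty)$, and $n(v,v+1]\le C_0\overline F(v)$ for some $C_0$ and all $v\ge0$.*

The last inequality bounds the mean arrival rate in a cycle that is still running. It holds for renewal input, where $n=F$, and for renewal input with independent i.i.d. batches of finite mean. It also holds for Cox input with bounded regenerative intensity.

Let $X(t)$ be the number of first-cycle customers present at time $t$. Then $Q(t)=X(t)+Q'(t-\tau)$, where $Q'$ is a copy of $Q$ that is independent of $(\tau,X)$ and vanishes at negative times. Put $z(t)=E[e_{Q(t)}-e_{Q'(t-\tau)}]$. Then
$$P(t)-e_0=z(t)+\big((P(\cdot)-e_0)*F\big)(t),\qquad \|z\|\le2\,\overline B*n. \tag{11}$$
Thus $P(t)-e_0=(z*U)(t)$. By Property 2, $P(t)$ converges coordinatewise to $P=e_0+\mu^{-1}\int_0^\infty z$. The coordinates of $P$ sum to one, so the convergence holds in $\ell^1$. The difference $x(t)=P(t)-P$ satisfies
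$$x-x*F=y,\qquad y:=z-(P-e_0)\overline F, \tag{12}$$
$$x(t)=(z*D)(t)-\mu^{-1}\int_t^\infty z(s)\,ds. \tag{13}$$
Let $n_M(A)=E[N(A\cap(0,\tau]);\tau\le M]$, so that $n_M\uparrow n$ as $M\to\infty$.

**Lemma 2.** *For $t>M$,*
$$z(t)=E[e_{Q(t)}-e_0;\tau>t]-(\overline B*n_M)(t)\,\Delta P+\zeta_M(t),$$
*where*
$$\|\zeta_M(t)\|\le\varepsilon_M(t)\,\overline B(t-M)+2\Pr(X(t)>0,\ M<\tau\le t)$$
*and $\varepsilon_M(t)\to0$ as $t\to\infty$.*

*Proof.* The event $\{\tau>t\}$ gives the first term. The contribution of $\{M<\tau\le t\}$ has norm at most twice the probability displayed. On $\{\tau\le M\}$, as in (7),
$$e_{Q(t)}-e_{Q'(t-\tau)}=-\sum_{i=1}^{\xi}\mathbf 1(\sigma_i>t-t_i)\,\Delta e_{Y_i(t-t_i)}.$$
Condition on the first cycle of the input. Then $\sigma_i$ is independent of $Y_i(t-t_i)$. The latter differs from $Q'(t-\tau)$ with probability at most $\xi\overline B(t-M)$. So the distance from its law to $P$ is at most
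$$\eta_t=\min\Big\{2,\ 2\xi\overline B(t-M)+\sup_{s\ge t-M}\|x(s)\|\Big\}.$$
Take $\varepsilon_M(t)=2E[\xi\eta_t]$, which tends to zero by dominated convergence. ∎

### 4.1. Light tails

Let $B$ and $F$ be light-tailed. Put
$$\gamma_B=\sup\{s:\widehat B(s)<\infty\},\qquad \gamma_0=\sup\{s:\widehat F(s)+\widehat{|D|}(s)<\infty\}.$$
The number $\gamma_0$ depends only on the input and is positive by Property 2. Condition (R) gives $\widehat n(s)<\infty$ for $s<\gamma_0$.

**Theorem 4.** *Assume (R), with $B$ and $F$ light-tailed.*

*(a) For $0<\delta<\min(\gamma_B,\gamma_0)$ and all $t\ge0$,*
$$\varphi(t)\le\tfrac12\|P(t)-P\|\le\widehat B(\delta)\,\widehat n(\delta)\Big(\widehat{|D|}(\delta)+\frac1{\mu\delta}\Big)e^{-\delta t}.$$

*(b) If $\gamma_B<\gamma_0$, then $\limsup_{t\to\infty}t^{-1}\ln\varphi(t)=-\gamma_B$.*

*(c) If $\overline B\in\mathcal L(\gamma)$ with $0<\gamma<\gamma_0$, then*
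$$P(t)-P=\frac{\widehat n(\gamma)}{\widehat F(\gamma)-1}\,\overline B(t)\,\Delta P+o(\overline B(t)).$$

*Proof.* (a) By (11), $\|z(t)\|\le2\widehat B(\delta)\widehat n(\delta)e^{-\delta t}$. Substitute this in (13).

(b) In view of (a), it suffices to rule out $\varphi(t)=O(e^{-\delta t})$ with $\gamma_B<\delta<\gamma_0$. Suppose this bound holds, and let $\ell(v)=\sum_k2^{-k}v_k$. Since $|\ell(x)|\le2\varphi$, equation (12) gives $\ell(z(t))=O(e^{-\delta t})$.

Choose $M$ with $p_M=\Pr(\tau\le M,\ \xi\ge1)>0$. For $t>M$,
$$-\ell(z(t))=E\big[2^{-Q'(t-\tau)}(1-2^{-X(t)})\big]\ge\tfrac12\,p_M\,\overline B(t)\inf_{s\ge t-M}\ell(P(s)).$$
The infimum tends to $\ell(P)>0$. Hence $\overline B(t)=O(e^{-\delta t})$, which contradicts $\delta>\gamma_B$.

(c) Fix $\gamma'\in(\gamma,\gamma_0)$. Property 1 with $u=t$ gives $\overline F(t)=o(e^{-\gamma't})=o(\overline B(t))$. Property 1 and dominated convergence also give the following rule: if $f$ is bounded, $f/\overline B\to v$ and $\widehat{|m|}(\gamma')<\infty$, then $(f*m)/\overline B\to\widehat m(\gamma)v$.

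The probability in Lemma 2 is at most $(\overline B*(n-n_M))(t)$. Letting $t\to\infty$ and then $M\to\infty$ in that lemma gives $z/\overline B\to-\widehat n(\gamma)\Delta P$. By (13), the rule and Property 1, $x/\overline B$ has a limit $v$. Equation (12) then gives $(1-\widehat F(\gamma))v=-\widehat n(\gamma)\Delta P$. ∎

For a stationary mixing input, Theorem 2 gives the coefficient $\lambda/\gamma$ in place of $\widehat n(\gamma)/(\widehat F(\gamma)-1)$. So with light tails the initial phase of the input can affect the leading constant.

### 4.2. Heavy tails

Put
$$F_I(du)=\mu^{-1}\overline F(u)\,du,\qquad a(t)=F_I(t,\infty),\qquad w(t)=r(t)+a(t),$$
$$\Psi(t)=\mu^{-1}\int_t^\infty E[e_{Q(s)};\tau>s]\,ds .$$
Note that $\|\Psi(t)\|=a(t)$. Our tail condition is
$$w(t)>0\ \text{ for all }t,\qquad (w*F_I)(t)\sim w(t),\quad t\to\infty. \tag{14}$$

**Theorem 5.** *Under (R) and (14),*
$$P(t)-P=r(t)\,\Delta P+a(t)P-\Psi(t)+o(w(t)). \tag{15}$$
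*Condition (14) holds if $w/w(0)$ is a subexponential tail. It also holds if $w$ is long-tailed and $F$ is light-tailed.*

The term $aP-\Psi$ is the familiar remainder for a regenerative process; see Theorem 2 in [10]. The term $r\Delta P$ comes from customers who outlast their cycle. If $\overline B$ is regularly varying with index $-\alpha<-1$ and $\overline F=o(\overline B)$, then (15) again gives (10).

Renewal remainders of this kind are often obtained with Banach algebras [8, 9, 12]. We give a direct argument, which does not require $a/w$ or $r/w$ to converge.

Let $\mathcal K$ be the class of finite positive measures $m$ on $[0,\infty)$ with $(w*m)/w\to\|m\|$. The next lemma follows the standard calculus of subexponential tails [7].

**Lemma 3.** *Let $w>0$.*

*(i) $\mathcal K$ is closed under sums and positive multiples. If $0\le m'\le m\in\mathcal K$, then $m'\in\mathcal K$.*

*(ii) If $m\in\mathcal K$ and $f\ge0$ is bounded with $f=O(w)$, then $\limsup(f*m)/w\le\|m\|\limsup f/w$. In particular, $\mathcal K$ is closed under convolution.*

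*(iii) Under (R) and (14), $w$ is long-tailed, $\overline B+\overline F=o(w)$, and $F,n\in\mathcal K$.*

*Proof.* (i) By monotonicity of $w$, every finite positive measure satisfies $\liminf(w*m)/w\ge\|m\|$. Applying this to both $m'$ and $m-m'$ proves the last claim. The others are clear.

(ii) If $f\le cw$ on $[M,\infty)$, then
$$(f*m)(t)\le c\,(w*m)(t)+m[t-M,t]\,\sup f .$$
Let $m^L$ be the restriction of $m$ to $(L,\infty)$. For $t>M+L$, part (i) gives
$$w(M)\,m[t-M,t]\le(w*m^L)(t)=(\|m^L\|+o(1))\,w(t).$$
Since $L$ is arbitrary, $m[t-M,t]=o(w(t))$, and the inequality follows. For convolutions, take $f=w*m'$.

(iii) Choose $h>0$ with $F_I[h,2h]>0$. The restriction of $F_I$ to $[h,2h]$ lies in $\mathcal K$, which forces $w(t-h)\sim w(t)$. So $w$ is long-tailed, and
$$\lambda\overline B(t)+\mu^{-1}\overline F(t)\le w(t-1)-w(t)=o(w(t)). \tag{16}$$
Let $C_1=\sup_{s\ge0}w(s)/w(s+1)<\infty$. Both $m=F$ and $m=n$ satisfy $m(v,v+1]\le C\overline F(v)$. For $L\ge1$,
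$$\int_{(L,t]}w(t-u)\,m(du)\le C_1\int_{L-1}^tw(t-v)\,m(v,v+1]\,dv\le C_1C\mu\,\big(a(L-1)+o(1)\big)w(t).$$
The integral over $[0,L]$ is at most $\|m\|w(t-L)$. Let $t\to\infty$ and then $L\to\infty$. ∎

*Proof of Theorem 5.* Integrate (12) over $[0,t]$. Since $\int_0^\infty y=0$, we get
$$x*F_I=R,\qquad R(t):=a(t)(P-e_0)-\mu^{-1}\int_t^\infty z(s)\,ds. \tag{17}$$
This identity does not use (14).

*Step 1: the asymptotics of $R$.* We integrate the three terms of Lemma 2 over $(t,\infty)$. The first gives $\mu(\Psi(t)-a(t)e_0)$. For the second, note that $0\le r(t-M)-r(t)\le w(t-M)-w(t)=o(w(t))$. Hence
$$\int_t^\infty(\overline B*n_M)(s)\,ds=\lambda^{-1}(r*n_M)(t)=\lambda^{-1}\|n_M\|\,r(t)+o(w(t)).$$
For the third, $\int_t^\infty\varepsilon_M(s)\overline B(s-M)\,ds=o(w(t))$. It remains to bound
$$I_M(t)=\int_t^\infty\Pr(X(s)>0,\ M<\tau\le s)\,ds .$$
This is the mean time after $\max(t,\tau)$ during which some first-cycle customer is present, on the event $\{\tau>M\}$.

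Customers who arrived by time $t$ contribute at most $\lambda^{-1}(r*(n-n_M))(t)$. First-cycle customers who arrive after $t$ exist only if $\tau>t$. For any $L>0$, they have all left by time $\tau+L+\sum_{t<t_i\le\tau}(\sigma_i-L)^+$. Therefore
$$I_M(t)\le\lambda^{-1}\big(w*(n-n_M)\big)(t)+L\overline F(t)+\lambda^{-1}r(L)\,n(t,\infty).$$
By (R), $n(t,\infty)\le C_0\mu\,a(t-1)=O(w(t))$. Lemma 3 and $L\to\infty$ give $\limsup I_M/w\le\lambda^{-1}\|n-n_M\|$. Now let $M\to\infty$ and use $\|n\|=\lambda\mu$. We obtain
$$R=r\,\Delta P+aP-\Psi+o(w).$$
In particular $R=O(w)$.

*Step 2: $x=R+o(w)$.* By (11) and Lemma 3, $y=o(w)$. So for each fixed $j$,
$$x-x*F^{*j}=y*(\delta_0+F+\dots+F^{*(j-1)})=o(w).$$
Put $\kappa_j=F^{*j}*(\delta_0-F_I)$. Convolving the last relation with $\delta_0-F_I$ and using (17) gives
$$x-R=x*\kappa_j+o(w). \tag{18}$$
We have $|\kappa_j|\le F^{*j}+F^{*j}*F_I$, so $|\kappa_j|\in\mathcal K$. By Property 3 and dominated convergence, $\|\kappa_j\|\to0$.

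Fix $j$ with $\|\kappa_j\|<1/2$. There are $T_0$ and $C$ such that on $[T_0,\infty)$
$$w*|\kappa_j|\le w/2,\qquad \|x\|\le Cw+\|x\|*|\kappa_j|.$$
The number $K(T)=\sup_{t\le T}\|x(t)\|/w(t)$ is finite and satisfies $K(T)\le\max\{K(T_0),\,C+K(T)/2\}$. Hence $K(\infty)<\infty$. For every $j$, (18) now gives
$$\limsup\|x-R\|/w\le K(\infty)\,\|\kappa_j\|.$$
Letting $j\to\infty$ proves (15).

*Step 3: the sufficient conditions.* If $w/w(0)$ is the tail of a subexponential law $G$, then $G\in\mathcal K$. Since $F_I\le w(0)G$ as measures, Lemma 3(i) gives (14). If $w$ is long-tailed and $F$ is light-tailed, (14) follows from Property 1 with small $\gamma'$ and dominated convergence. ∎

### 4.3. The system $GI/G/\infty$

Now let $t_j=S_j$ for $j\ge1$, so that $\lambda=1/\mu$.

**Theorem 6.** *Let the interarrival times be i.i.d., positive and spread out, with finite mean. Let $w=r+a$ be long-tailed. Then*
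$$P(t)-P=r(t)\,\Delta P+a(t)\,(P-e_0)+o(w(t)) \tag{19}$$
*holds if and only if (14) holds. In that case the two terms cannot cancel: $\varphi(t)/w(t)$ lies between two positive constants for all large $t$.*

*Proof.* Here $\Psi=ae_0$, so (14) implies (19) by Theorem 5. Also
$$z=-\big(\overline B(\cdot)\,\Delta P(\cdot)\big)*F. \tag{20}$$

*Step 1: $\Delta P$ and $P-e_0$ are linearly independent.* By (20), $P-e_0=-\lambda\Delta\int_0^\infty\overline B(s)P(s)\,ds$. Since $\Delta$ is injective, both vectors are nonzero. If $\Delta P=c(e_0-P)$, then $P_0=c(1-P_0)$ and $(1+c)P_k=P_{k-1}$ for $k\ge1$. Thus $c>0$ and $P$ is a geometric law. We show that the tail of $P$ is lighter than every geometric tail.

Let $Q_M(t)$ count the customers present at time $t$ who arrived by time $t-M$. Then
$$\epsilon_M:=\sup_tEQ_M(t)\le U[0,1]\sum_{j\ge0}\overline B(M+j)\to0,\qquad M\to\infty.$$
Classifying sets of $j$ such customers by their earliest member gives
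$$E\binom{Q_M(t)}{j}=\int_{(0,t-M]}\overline B(t-u)\,E\binom{Q_M(t-u)}{j-1}\,U(du).$$
By induction this is at most $\epsilon_M^j$. Moreover, $\Pr(N(t-M,t]>j)\le\Pr(S_j\le M)$. For every $\beta>0$ it follows that
$$\sum_{k\ge2j}P_k\le\sup_t\Pr(Q(t)\ge2j)\le\epsilon_M^j+e^{\beta M}\widehat F(-\beta)^j .$$
Both $\epsilon_M$ and $\widehat F(-\beta)$ can be made arbitrarily small, so $P$ is not geometric.

By linear independence, $\max_k|r(\Delta P)_k+a(P-e_0)_k|$ is a norm in $(r,a)$. It is therefore comparable to $r+a$ for $r,a\ge0$. This proves the last assertion of the theorem.

*Step 2: necessity.* Assume (19). By Step 1 there is a bounded linear functional $\ell$ with $\ell(\Delta P)=\ell(P-e_0)=1$. Then $\ell(x)\sim w$. Put
$$\tilde r(t)=\lambda\int_t^\infty\overline B(s)\,\ell(\Delta P(s))\,ds=(1+o(1))\,r(t).$$
By (17) and (20),
$$\ell(x)*F_I=a+\tilde r*F+\tilde r(0)\overline F .$$
Inequality (16) uses only that $w$ is long-tailed. It shows that $\overline F(t-T)$, $F[t-T,t]$ and $F_I[t-T,t]$ are $o(w(t))$ for each fixed $T$. Consequently
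$$(1+o(1))\,w*F_I=a+(1+o(1))\,r*F+o(w). \tag{21}$$

Fix $L>2\mu$, and choose $T$ such that $w(s)\le2w(s+L)$ for $s\ge T$. We split $(r*F)(t)=\int_{[0,t]} r(t-u)F(du)$ into three ranges. The range $u\le L$ contributes at most $r(t-L)=r(t)+o(w(t))$. The range $u>t-T$ contributes at most $\rho\overline F(t-T)=o(w(t))$. For $L<u\le t-T$,
$$r(t-u)\le w(t-u)\le\frac2L\int_{u-L}^uw(t-v)\,dv,$$
so this range contributes at most $(2/L)\int_0^tw(t-v)\overline F(v)\,dv$. Altogether,
$$r*F\le r+\frac{2\mu}{L}\,w*F_I+o(w).$$
Substitution in (21) gives $\limsup(w*F_I)/w\le(1-2\mu/L)^{-1}$. Let $L\to\infty$. The lower limit is always at least $1$, so (14) holds. ∎

For example, suppose $F_I$ is subexponential and $r=o(a)$. Then Theorem 6 gives $\varphi(t)\sim(1-P_0)\,a(t)$. In this case the interarrival tail sets the rate of convergence, and no bound of the form (1) can hold.
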